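# A short proof of consistency for clustering time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khaleghi, Ryabko, Mary and Preux showed that stationary ergodic time series can be clustered by their distributions, offline and online, when the number of clusters is known. We give a short, self-contained proof for the same algorithms under the same assumptions. The empirical distance and the online score are both sums of non-negative terms. For a correct match they tend to zero by dominated convergence; for an incorrect match a single term keeps them away from zero. The argument needs no distance between process distributions, no triangle inequality and no estimate of the normalizing factor.

**Keywords:** Clustering, Time Series, Ergodicity, Online Algorithms

## 1. Introduction

A long sample from a stationary ergodic process reveals its distribution, but there is no bound on how long the sample must be. This is an obstacle to online clustering, where short, misleading samples may be present at all times. Khaleghi et al. (2016) proved that consistent clustering is possible nonetheless. Our purpose is to simplify their proof.

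### 1.1 Problem setup

Each observed sequence comes from one of $\kappa$ unknown stationary ergodic distributions, with $\kappa$ known. Nothing is assumed about the dependence between sequences. The task is to group them by distribution. *Offline*, the number of sequences is fixed and their lengths tend to infinity. *Online*, new sequences also keep arriving, and each fixed finite set of them must eventually be grouped correctly.

### 1.2 Results

We prove the main theorem of Khaleghi et al. (2016), the strong consistency of their online algorithm (their Theorem 12), together with the offline theorem on which it rests (their Theorem 11). None of their lemmas is assumed. Their separate result on unknown $\kappa$ under mixing conditions is not considered.

### 1.3 Methodology and algorithms

The original proof first shows that an empirical distance $\hat d$ converges to a distance $d$ between distributions, both for two samples and for a sample and a distribution. It then shows that a normalized average of the distances from candidate centers to the true distributions tends to zero. This requires a lower bound on the normalizing factor and separate estimates on three ranges of summation. Finally, triangle inequalities convert that statement into one about the scores that the algorithm compares.

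We work with the scores directly and ask only which of them vanish. *Every term of the correct score tends to zero, while each incorrect score has a term that stays away from zero.* For this it is enough to know when $\hat d$ vanishes, which is decided in the same way. Thus $d$, its estimation, the auxiliary average and the conversion step all drop out.

### 1.4 Related Work

The offline algorithm is due to Ryabko (2010) and uses farthest-point initialization (Gonzalez, 1985; Katsavounidis et al., 1994). Our offline proof is Ryabko's threshold argument, an instance of strict separation (Balcan et al., 2008), and is included for completeness. For the distance $d$ see Gray (1988); its consistent estimation is due to Ryabko and Ryabko (2010). Lemma 2 below is a weaker statement than theirs, proved by the device of Scheffé (1947).

The online algorithm comes from Khaleghi et al. (2012, 2016). So do the two ideas behind its weights: batches that miss a distribution lose their weight, and late batches have little weight in total. What we contribute is the shorter analysis. Peng et al. (2018) adapt the algorithms to a covariance-based dissimilarity. Their survey (Peng et al., 2019) identifies consistent estimation of a distance and the triangle inequality as the key ingredients of the existing proofs. Neither is required here.

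### 1.5 Organization

Section 2 contains the only lemma, and Section 3 defines consistency. The two theorems are proved in Section 4. Section 5 records some by-products.

## 2. Preliminaries

For $m,l\in\mathbb N$, let $B^{m,l}$ be the partition of $\mathbb R^m$ into the *cubes* $2^{-l}(z+[0,1)^m)$, $z\in\mathbb Z^m$. A process distribution $\rho$ is a probability measure on $\mathbb R^{\mathbb N}$. For $B\in B^{m,l}$ we write $\rho(B):=\rho(X_{1..m}\in B)$. The frequency of $B$ in a sample $\mathbf x=X_{1..n}$ is

$$\nu(\mathbf x,B):=\frac1{n-m+1}\sum_{i=1}^{n-m+1}\mathbb I\{X_{i..i+m-1}\in B\}$$

if $n\ge m$, and $0$ otherwise. Hence

$$\sum_{B\in B^{m,l}}\nu(\mathbf x,B)\le 1=\sum_{B\in B^{m,l}}\rho(B). \tag{1}$$

Call an infinite sequence $X$ *typical* for $\rho$ if $\nu(X_{1..n},B)\to\rho(B)$ for every cube $B$. We use three standard facts.

1. **A sequence drawn from a stationary ergodic $\rho$ is almost surely typical for $\rho$.** There are countably many cubes, and convergence for each is part of the definition of ergodicity in Khaleghi et al. (2016). Under the definition by invariant sets, it is Birkhoff's theorem.

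2. **Distinct process distributions differ on some cube.** They have different $m$-dimensional marginals for some $m$. The cubes in $\mathbb R^m$, with the empty set, are closed under intersection and generate the Borel sets, so they determine that marginal.

3. **Dominated convergence for series.** Let $u$ range over a countable set. If $0\le a_u(t)\le b_u$, $\sum_u b_u<\infty$, and $a_u(t)\to0$ for each $u$, then $\sum_u a_u(t)\to0$. Indeed, the upper limit is at most $\sum_{u\notin U}b_u$ for every finite set $U$.

**Definition 1 (Empirical distance)** *Let $w_j:=1/(j(j+1))$, and let the cutoffs $m_n,l_n\in\mathbb N\cup\{\infty\}$ tend to infinity. For samples $\mathbf x,\mathbf y$, the shorter of which has length $n$, put*

$$\hat d(\mathbf x,\mathbf y):=\sum_{m=1}^{m_n}\sum_{l=1}^{l_n}w_mw_l\sum_{B\in B^{m,l}}|\nu(\mathbf x,B)-\nu(\mathbf y,B)|.$$

Since $\sum_jw_j=1$, (1) gives $0\le\hat d\le2$. Other positive summable weights would only change the constants, and the proofs are the same if $n$ is the larger length.

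**Lemma 2 (When $\hat d$ vanishes)** *Let $\mathbf x^t$ and $\mathbf y^t$, $t\in\mathbb N$, be prefixes of two fixed sequences typical for $\rho$ and $\rho'$ respectively, with lengths tending to infinity. If $\rho=\rho'$, then $\hat d(\mathbf x^t,\mathbf y^t)\to0$. Otherwise, $\liminf_t\hat d(\mathbf x^t,\mathbf y^t)>0$.*

**Proof** If $\rho\ne\rho'$, choose a cube $B\in B^{m,l}$ on which they differ. Its term is eventually present in $\hat d$, so the lower limit is at least $w_mw_l|\rho(B)-\rho'(B)|>0$.

If $\rho=\rho'$, put $\mu_t(B):=\min\{\nu(\mathbf x^t,B),\nu(\mathbf y^t,B),\rho(B)\}$. Then

$$|\nu(\mathbf x^t,B)-\nu(\mathbf y^t,B)|\le\nu(\mathbf x^t,B)+\nu(\mathbf y^t,B)-2\mu_t(B).$$

Summing and using (1), we get

$$\hat d(\mathbf x^t,\mathbf y^t)\le2\sum_{m,l=1}^{\infty}\ \sum_{B\in B^{m,l}}w_mw_l\big(\rho(B)-\mu_t(B)\big).$$

Each summand tends to $0$ and lies between $0$ and $w_mw_l\rho(B)$. These bounds sum to $1$, so dominated convergence applies. ■

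## 3. Clustering protocol

Let $X^1,X^2,\dots$ be infinite real-valued random sequences with an arbitrary joint distribution. Each has as its marginal one of the distinct stationary ergodic distributions $\rho_1,\dots,\rho_\kappa$, all of which occur. We take $\kappa\ge2$, since there is only one partition when $\kappa=1$.

**Definition 3 (Ground truth)** *The class $\mathcal G_k$ consists of the indices $i$ such that $X^i$ has distribution $\rho_k$. Put $s_k:=\min\mathcal G_k$, and number the classes so that $s_1<\dots<s_\kappa$. Write $a\sim b$ if $a$ and $b$ are in the same class, and let $\mathcal G|_N$ be the partition of $\{1..N\}$ induced by the classes.*

**Offline Setting.** The algorithm receives $\kappa$ and the samples $\mathbf x_i=X^i_{1..n_i}$, $i=1..N$. Here $N\ge s_\kappa$ is fixed, so that $\kappa$ is the correct number of clusters.

**Online Setting.** At time $t$ the algorithm receives $\kappa$ and the samples $\mathbf x_i^t=X^i_{1..n_i(t)}$, $i=1..N(t)$. We assume only that $N(t)\to\infty$ and that $n_i(t)\to\infty$ for each $i$.

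**Definition 4 (Strong asymptotic consistency)** *An offline algorithm is strongly asymptotically consistent if, almost surely, it outputs $\mathcal G|_N$ whenever $\min_{i\le N}n_i$ is large enough. An online algorithm is strongly asymptotically consistent if, almost surely, for every $N$ its output restricted to $\{1..N\}$ equals $\mathcal G|_N$ for all large $t$.*

## 4. Main Theoretical Results

Almost surely every $X^i$ is typical for its marginal distribution. This is a countable intersection of events of probability one, so the joint distribution plays no role. **Fix such a realization for the rest of this section.**

Given any lengths $n_i(t)\to\infty$, write $D_t(a,b):=\hat d(\mathbf x_a^t,\mathbf x_b^t)\in[0,2]$. By Lemma 2, for all fixed $a,b$,

$$D_t(a,b)\to0\ \text{ if }a\sim b,\qquad\liminf_{t\to\infty}D_t(a,b)>0\ \text{ if }a\not\sim b. \tag{2}$$

Ties in both algorithms are broken arbitrarily.

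### 4.1 Offline Setting

> **Algorithm 1** (Ryabko, 2010). Input: $\mathbf x_1,\dots,\mathbf x_N$ and $\kappa$.
>
> 1. Set $c_1:=1$. For $k=2..\kappa$, choose as the center $c_k$ an index $i\le N$ maximizing $\min_{p<k}\hat d(\mathbf x_i,\mathbf x_{c_p})$.
> 2. Set $C_k:=\{c_k\}$ for $k=1..\kappa$.
> 3. For $i=1..N$, find $a\in C_1\cup\dots\cup C_\kappa$ minimizing $\hat d(\mathbf x_i,\mathbf x_a)$, and add $i$ to a cluster containing $a$.
> 4. Output $C_1,\dots,C_\kappa$.

One may also restrict $a$ in Step 3 to the centers. The proof covers both versions.

**Theorem 5** *For stationary ergodic marginals and known $\kappa$, Algorithm 1 is strongly asymptotically consistent in the offline setting.*

**Proof** It suffices to show that the output is eventually correct along every sequence of lengths $n_i(t)\to\infty$, $i\le N$. There are finitely many pairs of indices, so (2) gives $\theta>0$ such that, for all large $t$ and all $a,b\le N$,

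$$D_t(a,b)<\theta\iff a\sim b.$$

Thus an index is at distance less than $\theta$ from some chosen center exactly when its class already has a center. While some class has none, Step 1 therefore picks from such a class. Hence each class gets exactly one center.

In Step 3, the center from the class of $i$ is at distance less than $\theta$ from $i$. So the minimizer $a$ satisfies $a\sim i$, and by induction each $i$ joins the cluster of its own class. ■

### 4.2 Online setting

The online algorithm runs Algorithm 1 on every initial batch $\{1..j\}$ and combines the results.

> **Algorithm 2** (Khaleghi et al., 2012, 2016). At each time $t$:
>
> 1. For $j=\kappa..N(t)$, run Algorithm 1 on $\mathbf x_1^t,\dots,\mathbf x_j^t$. Represent each cluster by its smallest index, and sort these representatives as $c_1^j\le\dots\le c_\kappa^j$. Set $\gamma_j:=\min_{p\ne q}D_t(c_p^j,c_q^j)$.
> 2. Set $\eta:=\sum_{j=\kappa}^{N(t)}j^{-2}\gamma_j$. For $i\le N(t)$ and $k\le\kappa$, compute the score
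> $$F_t(i,k):=\sum_{j=\kappa}^{N(t)}j^{-2}\,\gamma_j\,D_t(i,c_k^j).$$
> 3. Put each $i\le N(t)$ into a cluster $C_k(t)$ for which $F_t(i,k)/\eta$ is smallest.

The quantities $c_k^j$, $\gamma_j$ and $\eta$ depend on $t$. If $N(t)<\kappa$ or $\eta=0$, any output is allowed.

**Theorem 6** *For stationary ergodic marginals and known $\kappa$, Algorithm 2 is strongly asymptotically consistent in the online setting.*

The idea is that each term of the correct score has a vanishing factor: $\gamma_j$ if the batch misses a class, and the distance to the representative if it does not.

**Proof** Fix $r$ and $i\in\mathcal G_r$. For each fixed $j\ge\kappa$ there are two cases as $t\to\infty$.

- If $j<s_\kappa$, the batch $\{1..j\}$ misses $\mathcal G_\kappa$, so two of its $\kappa$ representatives lie in the same class. By (2),
$$\gamma_j\le\max\{D_t(a,b):a,b\le j,\ a\sim b\}\to0.$$
- If $j\ge s_\kappa$, Algorithm 1 eventually returns $\mathcal G|_j$, by Theorem 5. From then on $(c_1^j,\dots,c_\kappa^j)=(s_1,\dots,s_\kappa)$, so $D_t(i,c_r^j)=D_t(i,s_r)\to0$.

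In both cases the $j$th term of $F_t(i,r)$ tends to $0$. This term, taken to be $0$ while $N(t)<j$, always lies in $[0,4j^{-2}]$. By dominated convergence,

$$F_t(i,r)\to0.$$

For $k\ne r$, keep only the term $j=s_\kappa$. By the second case, for all large $t$,

$$F_t(i,k)\ \ge\ s_\kappa^{-2}\,D_t(i,s_k)\,\min_{p\ne q}D_t(s_p,s_q), \tag{3}$$

and the right-hand side has a positive lower limit by (2).

Hence, for all large $t$, we have $F_t(i,r)<F_t(i,k)$ for every $k\ne r$. In particular some $\gamma_j$ is positive, so $\eta>0$ and $i$ is put into $C_r(t)$. Applying this to the finitely many $i\le N$ proves the theorem. ■

## 5. Discussion

The proofs are now complete. We close with three observations about them.

**Other dissimilarities.** Section 4 uses only (2) and the fact that $D_t$ is non-negative and bounded. It therefore applies to any dissimilarity with these properties, and to any positive summable weights in place of $j^{-2}$. Since the realization was fixed before the lengths, the arrival schedule may also depend on the data.

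**Cutoffs.** Khaleghi et al. (2016, Remark 4) give their proofs for infinite cutoffs and leave the general case to the reader. With finite cutoffs, the distance of Definition 1 can violate the triangle inequality. For example, take $m_2=1$, $m_4=2$, $\mathbf x=0101$, $\mathbf y=0011$ and $\mathbf z=01$. Then $\hat d(\mathbf x,\mathbf z)=\hat d(\mathbf z,\mathbf y)=0<\hat d(\mathbf x,\mathbf y)$. The proof above covers all cutoffs at once.

**Sequences that stop growing.** Khaleghi et al. (2016) ask what happens if some sequences remain short or unrepresentative. The proof gives a partial answer. Let $\delta>0$ be the smallest of the lower bounds found in the proof of Lemma 2 for the pairs $\rho_p\ne\rho_q$. Fix an integer $J>4s_\kappa^2/\delta^2$; since $\delta\le2$, we have $J>s_\kappa$.

Suppose that the first $J$ sequences and a given sequence $i\in\mathcal G_r$ are typical and grow without bound. The terms of $F_t(i,r)$ with $j\le J$ still vanish, and the others sum to at most $4/J$. Inequality (3) is unaffected, so for $k\ne r$,

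$$\limsup_tF_t(i,r)\le4/J<\delta^2/s_\kappa^2\le\liminf_tF_t(i,k).$$

Thus $i$ is eventually put into $C_r(t)$, whatever the remaining sequences contain.

## References

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, pages 671–680, 2008.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

R. Gray. *Probability, Random Processes, and Ergodic Properties.* Springer, 1988.

I. Katsavounidis, C.-C. J. Kuo, and Z. Zhang. A new initialization technique for generalized Lloyd iteration. *IEEE Signal Processing Letters*, 1:144–146, 1994.

A. Khaleghi, D. Ryabko, J. Mary, and P. Preux. Online clustering of processes. In *AISTATS*, JMLR W&CP 22, pages 601–609, 2012.

A. Khaleghi, D. Ryabko, J. Mary, and P. Preux. Consistent algorithms for clustering time series. *Journal of Machine Learning Research*, 17(3):1–32, 2016. Statement numbers and algorithm details above follow the manuscript version.

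Q. Peng, N. Rao, and R. Zhao. Covariance-based dissimilarity measures applied to clustering wide-sense stationary ergodic processes. arXiv:1801.09049, 2018.

Q. Peng, N. Rao, and R. Zhao. Some developments in clustering analysis on stochastic processes. arXiv:1908.01794, 2019.

D. Ryabko. Clustering processes. In *ICML*, pages 919–926, 2010. arXiv:1005.0826.

D. Ryabko and B. Ryabko. Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory*, 56(3):1430–1435, 2010.

H. Scheffé. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18(3):434–438, 1947.
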